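# A Short Correctness Proof for Active Learning of Nondeterministic Finite State Machines

Claude

*Autonomous unpublished manuscript*

The algorithm $L^*_{NM}$ of Pacharoen, Aoki, Bhattarakosol, and Surarerks learns an observable nondeterministic finite state machine (ONFSM) by asking each output query $k$ times. Their main result is that its observation table can always be closed and that, if $k$ tries reveal every response, the machine returned is isomorphic to the target. We give a short, self-contained proof, including termination under that assumption and the original query bound. A single equivalence handles both possible replies to a conjecture: it yields the isomorphism when no counterexample exists, and a new state when one does. No consistency or minimality theorem is needed beforehand. We also show that the informal claim of termination without the assumption is false, and we prove a corrected version.

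## 1. Introduction

Active automata learning builds a model of a black box from its answers to queries. The standard method is Angluin's algorithm $L^*$ [1], which stores the answers in a table, proposes an automaton, and enlarges the table whenever a *Teacher* supplies a counterexample. Later variants turn counterexamples into columns. Rivest and Schapire [2] add one suffix, Maler and Pnueli [3] add all suffixes, and Shahbaz and Groz [4] first discard a prefix that is already a row.

El-Fakih et al. [5] extended this method to ONFSMs, using a Teacher who lists all responses to an input sequence; see [6, 7] for other approaches to nondeterminism. Pacharoen et al. [8] replaced the list by $k$ repetitions of the query. They state three results for their algorithm $L^*_{NM}$.

(i) Each iteration reaches a closed table, whatever the value of $k$ [8, Theorem 12].

(ii) Under the complete testing assumption, the final conjecture is isomorphic to the target [8, Theorem 13].

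(iii) In that case, $O(kn|I|^2|O|+kmn^2|I||O|)$ output queries suffice, where the target has $n$ states, inputs $I$, and outputs $O$, and counterexamples have length at most $m$ [8, Section 3.5].

Two kinds of proof are customary for such results. The first, due to Angluin, shows that the conjecture is consistent with the table and is the smallest machine with that property. It is followed in [8], where consistency is referred to Niese [9], and in a recent formal verification of $L^*$ [10]. The second, and the shortest known to us, is that of Rivest and Schapire [2]; see also [11, 12]. It replaces successive prefixes of a counterexample by their representatives and locates a position where the target's answer changes.

The latter is the closest work to ours, and exchanging a prefix for its representative is their idea. We apply the exchange to the set of all counterexamples, and only to prefixes that are rows. One extremal choice then replaces the sequence of modified words, and the same exchange gives the isomorphism. We obtain (i)–(iii) for the unmodified algorithm, without invoking any outside result.

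Section 2 fixes notation. Section 3 presents the algorithm and the proof, which occupies Sections 3.3–3.5. Section 4 examines termination without complete testing, and Section 5 compares the proof with its predecessors.

## 2. Background

Fix nonempty finite sets $I$ of inputs and $O$ of outputs. A *letter* is a pair $\sigma=i/o$, and a *word* is a finite sequence of letters. The empty word is $\epsilon$. We write $x/y$ for the word with input sequence $x$ and output sequence $y$, and put $\mathrm{in}(x/y)=x$.

**Definition 1 (ONFSM).** An *ONFSM* is a tuple $(Q,I,O,\delta,q_0)$ with a finite state set $Q$, an initial state $q_0$, and a function $\delta:Q\times I\to 2^{Q\times O}$ such that, for all $q,i,o$, at most one $q'$ satisfies $(q',o)\in\delta(q,i)$. When this state exists, it is denoted by $q\cdot(i/o)$. Following letters one at a time defines $q\cdot w$, where possible, for a word $w$.

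**Definition 2 (language).** The *language* $\mathscr L(q)$ consists of the words $w$ for which $q\cdot w$ is defined. It is closed under prefixes. The language of a machine is that of its initial state. A word *distinguishes* two states if it lies in exactly one of their languages.

**Definition 3 (reduced machine, isomorphism).** An ONFSM is *reduced* if every state is reachable and any two different states are distinguished by some word. An *isomorphism* is a bijection between the states of two machines under which the initial states and the labelled transitions correspond.

Throughout, the target $M_U=(Q,I,O,\delta,q_0)$ is a reduced ONFSM with $n$ states. As in [8], it is completely specified, meaning that no $\delta(q,i)$ is empty. For $w\in\mathscr L(M_U)$ we put $q_w=q_0\cdot w$. Thus $wz\in\mathscr L(M_U)$ exactly when $z\in\mathscr L(q_w)$.

## 3. Inference of ONFSMs

An *output query* $x\in I^+$ returns some $y$ with $x/y\in\mathscr L(M_U)$, and we say that $x/y$ has been *observed*. An *equivalence query* $M$ returns "yes" if $\mathscr L(M)=\mathscr L(M_U)$. Otherwise it returns a *counterexample*, which may be any word in exactly one of the two languages.

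**Definition 4 (complete testing assumption [8, 13]).** Whenever an output query is asked $k$ times, all of its possible answers occur.

### 3.1. Observation Table

The table has a finite set $S\ni\epsilon$ of words, called *upper rows*, and a finite set $E$ of *columns* with $I\subseteq E\subseteq I^+$. Its entries are denoted by $T(t,e)$. The set of all *rows*, which contains $S$, is
$$R=\{\epsilon\}\cup\{\,s(i/o): s\in S,\ i\in I,\ o\in T(s,i)\,\}.$$

Each entry is filled once. The query $\mathrm{in}(t)e$ is asked $k$ times, and $T(t,e)\subseteq O^{|e|}$ is the set of those $y$ for which $t(e/y)$ is observed in these tries. In particular, $R\subseteq\mathscr L(M_U)$. Under the complete testing assumption,
$$T(t,e)=\{\,y: e/y\in\mathscr L(q_t)\,\}.\tag{1}$$

**Definition 5 (closed table).** Two rows are *equivalent* if their entries agree in every column. The table is *closed* if each row $t$ is equivalent to an upper row, its *representative* $r(t)$.

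The algorithm keeps the upper rows pairwise inequivalent. Hence $r(t)$ is unique, and $r(s)=s$ for $s\in S$.

**Definition 6 (conjecture).** The *conjecture* of a closed table is the ONFSM with state set $S$, initial state $\epsilon$, and a transition $s\xrightarrow{\sigma}r(s\sigma)$ for each $s\in S$ and letter $\sigma$ with $s\sigma\in R$.

### 3.2. The Algorithm

In this notation, $L^*_{NM}$ [8, Algorithm 1] reads as follows. Missing entries, including those of new rows, are filled whenever $S$ or $E$ changes.

> **Algorithm 1:** $L^*_{NM}$.
>
> 1. Set $S=\{\epsilon\}$ and $E=I$.
> 2. While some row is equivalent to no upper row, add one such row to $S$.
> 3. Submit the conjecture $M$. If the reply is "yes", return $M$. Otherwise let $c$ be the counterexample.
> 4. If $c$ has a prefix $t(e/y)$ with $t\in R$, $e\in E$, and $y\notin T(t,e)$, stop with no solution.
> 5. Write $c=uv$, where $u$ is the longest prefix in $R$. Add the nonempty suffixes of $\mathrm{in}(v)$ to $E$, and go to step 2.

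Step 4 spells out line 10 of the original, which gives up when a prefix of the counterexample conflicts with the table.

The upper rows stay inequivalent because a row enters $S$ only if it differs from all those present, and new columns cannot erase a difference. By steps 1 and 5, every nonempty suffix of a column is a column.

### 3.3. Counterexample

Assume complete testing. Fix a closed table with conjecture $M$, and let
$$D=\mathscr L(M)\mathbin{\triangle}\mathscr L(M_U)$$
be the set of all counterexamples. Since $I\subseteq E$, equation (1) and Definition 6 give, for $s\in S$ and any letter $\sigma$,
$$q_s\cdot\sigma\text{ is defined}\iff s\sigma\in R\iff M\text{ has a }\sigma\text{-transition from }s.\tag{2}$$

Each row $t$ leads $M$ to the state $r(t)$. This is clear for $\epsilon$. If $t=s\sigma$ with $s\in S$, then by induction on length $M$ reaches $r(s)=s$ and moves on to $r(t)$.

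It follows that no row is in $D$. It also follows that, for any row $t$ and word $z$, the language $\mathscr L(M)$ contains both or neither of $tz$ and $r(t)z$. Therefore
$$z\text{ distinguishes }q_t\text{ and }q_{r(t)}\iff\text{exactly one of }tz,\ r(t)z\text{ is in }D.\tag{3}$$

**Proposition 7.** *If $u\in R$ and $uv\in D$, then some nonempty suffix $e$ of $\mathrm{in}(v)$, used as a column, gives different entries to some row $t$ and its representative. In particular, $e\notin E$.*

*Proof.* Let $z$ be the shortest suffix of $v$ such that $tz\in D$ for some row $t$, and put $s=r(t)$. No row is in $D$, so $z=\sigma z'$ for a letter $\sigma$. If $s\sigma$ is a row, then $sz=(s\sigma)z'\notin D$ by the choice of $z$. If it is not, then by (2) neither machine can read $s\sigma$, and again $sz\notin D$. By (3), $z$ distinguishes $q_t$ and $q_s$, so by (1) we may take $e=\mathrm{in}(z)$. □

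### 3.4. Correctness

**Theorem 8.** *With or without the complete testing assumption, every execution of step 2 ends with a closed table.*

*Proof.* During step 2 the set $E$ is fixed, so a row has only finitely many possible lists of entries. Each row added to $S$ has a list not yet present in $S$. □

**Theorem 9.** *Under the complete testing assumption, $L^*_{NM}$ receives at most $n-1$ counterexamples and returns a machine isomorphic to $M_U$.*

*Proof.* By (1), rows that reach the same state of $M_U$ are equivalent. So $s\mapsto q_s$ is injective on $S$, and $|S|\le n$ at all times. Consider the two possible replies in step 3.

(i) *The reply is a counterexample $c$.* No word $t(e/y)$ with $t\in R$ and $e\in E$ is in $D$, since Proposition 7 would give a nonempty suffix of $e$ outside $E$. If $y\notin T(t,e)$, such a word is therefore in neither language, by (1), and cannot be a prefix of $c$. Thus the run passes step 4.

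By Proposition 7, step 5 separates some row from its representative. That row already differed from all other upper rows, so step 2 enlarges $S$. This can happen at most $n-1$ times, so the reply is eventually "yes".

(ii) *The reply is "yes".* Now $D$ is empty. Since $M_U$ is reduced, (3) gives $q_t=q_{r(t)}$ for every row $t$. By (2), $M$ has a $\sigma$-transition from $s$ exactly when $M_U$ has one from $q_s$. The former ends in $r(s\sigma)$ and the latter in $q_{s\sigma}=q_{r(s\sigma)}$. Hence transitions correspond under the injection $s\mapsto q_s$. Its image contains $q_\epsilon=q_0$ and is closed under transitions, so it is all of $Q$. □

### 3.5. Complexity

Assume complete testing, and let $m$ bound the lengths of the counterexamples received. By Theorem 9, there are at most $n$ equivalence queries. The final table has at most $1+n|I||O|$ rows and $|I|+m(n-1)$ columns. Each entry costs $k$ output queries, so their total number is at most
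$$k\,(1+n|I||O|)\,\bigl(|I|+m(n-1)\bigr)=O\bigl(kn|I|^2|O|+kmn^2|I||O|\bigr).$$
This completes the proof of results (i)–(iii) of the Introduction.

### 3.6. Example

The running example of [8], with its outputs renamed $0$ and $1$, has initial state $p_0$ and the following transitions.

| State | Transitions |
|---|---|
| $p_0$ | $a/1\to p_1,\quad b/1\to p_0$ |
| $p_1$ | $a/1\to p_0,\quad b/0\to p_2,\quad b/1\to p_3$ |
| $p_2$ | $a/0\to p_2,\quad b/0\to p_0$ |
| $p_3$ | $a/1\to p_3,\quad b/1\to p_0$ |

The first closed table has $S=\{\epsilon,\ a/1,\ ab/10\}$. The row $u=ab/11$ reaches $p_3$ but has representative $\epsilon$. For $v=ab/10$, the word $uv$ is a counterexample, whereas $r(u)v$ is a row and hence is not. By (3), $v$ distinguishes $p_3$ and $p_0$. Indeed, the new column has $T(u,ab)=\{11\}$ and $T(\epsilon,ab)=\{10,11\}$, and $u$ becomes the fourth state.

## 4. Termination without Complete Testing

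Theorem 8, like [8, Theorem 12], concerns one iteration. The abstract of [8] asserts more, namely that the whole algorithm halts even when complete testing fails. That assertion does not hold.

**Proposition 10.** *Let $M_U$ have one state, with loops $a/0$ and $a/1$. For every $k$, there is an infinite run of $L^*_{NM}$ in which all queries are answered truthfully.*

*Proof.* Fix a binary sequence $y_1y_2\cdots$ that is not eventually periodic, and put $w_j=a^j/y_1\cdots y_j$. Answer every query $a^j$ with $y_1\cdots y_j$. Then every row is some $w_j$, and every entry is a singleton. Each conjecture has exactly one transition from each state, so its output is eventually periodic. The Teacher can therefore always return some $w_j$ as a counterexample. No $w_j$ conflicts with the table, so step 4 never stops the run. □

Changing the test in step 4 cannot remove this obstacle, by a familiar argument in the style of Gold [14]. Every finite part of the run is also valid for a deterministic target with output $y_1\cdots y_N000\cdots$, for large $N$. Complete testing holds for that target, so a test that gave up would destroy Theorem 9.

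Termination can be recovered when counterexamples have bounded length.

**Proposition 11.** *Let step 4 also give up whenever step 5 would add no column. Under complete testing, this changes no run. With or without complete testing, every run whose counterexamples have bounded length is then finite.*

*Proof.* Under complete testing, Proposition 7 always supplies a new column. In general, if the lengths are at most $m$, each pass through step 5 adds a new input sequence of length at most $m$, and there are finitely many of these. Each execution of step 2 ends by Theorem 8. □

The extra test is needed. Take $k\ge2$ and the target of Proposition 10. Let both rows $\epsilon$ and $a/0$ receive $\{0\}$ in column $a$ and, once it is added, $\{00,01\}$ in column $aa$. The Teacher can then give Algorithm 1 the counterexample $aaa/001$ forever.

## 5. Discussion and Conclusions

The correctness of $L^*_{NM}$ rests on equivalence (3), applied once to a shortest suffix and once to an empty set of counterexamples. Compared with the route of [1, 8], the theorem on smallest consistent machines disappears. Consistency with the table needs no separate induction, since it follows in one sentence from Proposition 7.

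Compared with the route of [2, 11, 12], the gain is in economy, as the underlying exchange is the same. Adapting that proof to $L^*_{NM}$ involves four tasks:

(a) forming the sequence of modified counterexamples and evaluating its two ends;

(b) treating prefixes that the conjecture cannot read, which have no representative;

(c) showing that the answer changes at a suffix that survives the removal of $u$;

(d) passing from equal languages to isomorphism by the uniqueness of minimal machines.

Here no such sequence is formed. Only rows are exchanged, and rows always have representatives, so (b) reduces to one use of (2). The suffix lies in $v$ by its definition, and the isomorphism is read from (3). The descent in Proposition 7 is also related to the counterexample processing of $L^{\#}$ [15], which recursively shortens the part of a counterexample lying beyond the frontier.

Complete testing enters the proof only through (1). It therefore suffices that the entries actually filled during a run be complete, even if the target has longer input sequences with more than $k$ responses. To see this, note that Proposition 7 uses only the columns in $I$ to find the distinguishing word, and Theorem 9 applies (1) to that word only when its input sequence is or becomes a column.
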